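# A Short Proof of Approximate Coverage for Conformal Time-Series Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the coverage theorem of Xu and Xie (2021) for `EnbPI` prediction intervals under strongly mixing errors. The proof counts the errors above one deterministic threshold and applies Chebyshev's inequality to that count. It needs no auxiliary lemma and no empirical process theory. It also removes the logarithm from the published bound and lowers the leading constant from 12 to 3. The printed theorem omits a necessary condition on the test residual, which its authors added later; we need only a weaker condition. As a supplement, we improve the rate from $T^{-1/3}$ to the optimal $T^{-1/2}$ under the same assumptions.

## 1. Introduction

Forecasts of quantities such as wind power or demand are most useful when they come with prediction intervals. Conformal methods build such intervals from past residuals, but their classical justification is exchangeability, which time-series rarely have. Xu and Xie (2021) justify their method `EnbPI` by two other conditions: the errors are strongly mixing, and the residuals approximate the errors in mean square. Their Theorem 1 states that the empirical p-value based on $T$ residuals satisfies

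$$|\mathbb P(\hat p_{T+1}\le\alpha)-\alpha|\le 12C_1(\log T/T)^{1/3}+2C_2\delta_T^{2/3},\qquad C_1=(M/2)^{1/3},\quad C_2=L+1. \tag{1}$$

Here $M$ bounds the sum of the mixing coefficients, $L$ is a Lipschitz constant of the error distribution function, and $\delta_T$ bounds the estimation error.

Their argument compares three distribution functions uniformly over the real line. It takes three lemmas and rests on a maximal inequality for dependent empirical processes (Rio, 2017, Chapter 7). However, (1) concerns one level $\alpha$ at a time, and no uniform comparison is needed.

**Contribution.**

- We prove a stronger form of (1) from one inclusion of events and one variance bound (Theorem 1 and Corollary 1). The complete proof is Section 5.1.
- We identify what the statement requires. As printed, (1) is false, because nothing is assumed about the residual at time $T+1$. Theorem 1 uses only the printed assumptions and has an explicit term for that residual. Under the condition added by Xu and Xie (2023), or a weaker one, it yields (1) with the published constants for all $T\ge2$.
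- We apply the same inclusion at several thresholds to obtain the rate $\sqrt{M/T}+\delta_T^{2/3}$, and show that neither term can be improved uniformly in $\alpha$. This part is not needed for (1).

**Literature Review.** The approach through uniform convergence comes from Chernozhukov et al. (2018; 2021). The extended version of the `EnbPI` paper (Xu and Xie, 2023) keeps this approach and states the rate $(\log T)^{2/3}T^{-1/3}$ under strong mixing. The same rate appears in Meyer and Xu (2026, Theorem B.19). We keep one observation from this line of work, used in Lemma 2 of Xu and Xie (2021): a small mean-square error leaves few badly estimated residuals.

Working at a fixed quantile is also a known idea. Oliveira et al. (2024) analyze split conformal prediction through concentration at a single threshold, together with a decoupling condition on the test point. The closest work is Zhai et al. (2026a, Theorem 1(i)). For a fixed predictor and functional dependence measures with sum $\Theta$, they bound the coverage gap by $2/T+3(\Theta^2/(4T))^{1/3}$ once $T$ is large enough for the given $\alpha$. Their main term is exactly what Chebyshev's inequality gives at a fixed quantile, and we claim no novelty for that step. Zhai et al. (2026b) allow an estimated predictor, but require it to be uniformly accurate and the score distribution function to grow at least linearly near the quantile.

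These results do not cover the setting of (1), where a fraction of the residuals may be far from the errors and may depend on the sample arbitrarily. Our simplification is to handle estimation and sampling error in a single one-sided count. We never estimate a sample quantile or the distribution function of the residuals, and the second side follows by a change of sign.

Faster rates are known under other conditions. Barber and Pananjady (2026) bound the coverage loss of a pretrained score by $\min_\tau\{\tau/(T+1)+2\beta(\tau)\}$ under the stronger condition of $\beta$-mixing. Our Theorem 2 shares their device of deleting a block of scores. Zhai et al. (2026a, Theorem 1(ii)) obtain $T^{-1/2}$ under additional density conditions. Table 1 compares the results for strongly mixing errors and mean-square estimation error.

*Table 1.* Sampling term in the coverage gap, and the tool that controls it.

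| Result | Sampling term | Tool |
|---|---|---|
| Xu and Xie (2021) | $12C_1(\log T)^{1/3}T^{-1/3}$ | Maximal inequality |
| Xu and Xie (2023) | $12C_1(\log T)^{2/3}T^{-1/3}$ | Maximal inequality |
| Theorem 1 | $3C_1T^{-1/3}$ | Chebyshev at one threshold |
| Theorem 2 | $9\sqrt{M/T}$ | Chebyshev at several thresholds |

## 2. Problem Setup

The data follow $Y_t=f(X_t)+\epsilon_t$, with $f$ unknown. From $T$ training points, `EnbPI` forms leave-one-out ensemble predictors $\hat f_{-t}$ and residuals $\hat\epsilon_t=|Y_t-\hat f_{-t}(X_t)|$. Its interval for $Y_{T+1}$ has center $\hat f_{-(T+1)}(X_{T+1})$, and its radius is the empirical $(1-\alpha)$ quantile of $\hat\epsilon_1,\dots,\hat\epsilon_T$. The response lies in the interior of this interval exactly when

$$\hat p_{T+1}:=\frac1T\sum_{i=1}^T\mathbf 1\{\hat\epsilon_i>\hat\epsilon_{T+1}\}$$

exceeds $\alpha$. The way the residuals are computed plays no role below. From now on, $\hat\epsilon_1,\dots,\hat\epsilon_{T+1}$ are arbitrary real random variables, and ties are allowed.

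The strong mixing coefficients of the errors are

$$a_k:=\sup_{n\ge1}\ \sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(\epsilon_t,\,t\le n),\ B\in\sigma(\epsilon_t,\,t\ge n+k)\big\},\qquad k\ge0.$$

They are nonincreasing in $k$, and $a_0=1/4$ for continuously distributed errors. Rio's coefficients are twice these, so a bound on his sum is also a bound on ours.

## 3. Theoretical Analysis

### 3.1. Main Result

We use the two assumptions of Xu and Xie (2021). The proofs are in Section 5 of the Appendix.

**Assumption 1** (Error process). *The sequence $\{\epsilon_t\}_{t\ge1}$ is stationary, $\sum_{k\ge0}a_k\le M$, and the distribution function of $\epsilon_1$ is $L$-Lipschitz.*

**Assumption 2** (Estimation error). *For a number $\delta_T\ge0$, almost surely $T^{-1}\sum_{t=1}^T(\hat\epsilon_t-\epsilon_t)^2\le\delta_T^2$.*

The test residual enters through

$$\gamma_T:=\mathbb P\big(|\hat\epsilon_{T+1}-\epsilon_{T+1}|>\delta_T^{2/3}\big).$$

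**Theorem 1** (Coverage gap). *Under Assumptions 1 and 2, for all $T\ge1$ and $\alpha\in(0,1)$,*

$$|\mathbb P(\hat p_{T+1}\le\alpha)-\alpha|\le 3C_1T^{-1/3}+(2L+1)\delta_T^{2/3}+\gamma_T. \tag{2}$$

**Corollary 1** (The bound of Xu and Xie). *If in addition $T\ge2$ and $\gamma_T\le\delta_T^{2/3}$, then (1) holds. The condition on $\gamma_T$ is satisfied whenever*

$$\mathbb E(\hat\epsilon_{T+1}-\epsilon_{T+1})^2\le\delta_T^2. \tag{3}$$

Three comments are in order.

(1) Xu and Xie (2023, Assumption 2) add a condition that gives $|\hat\epsilon_{T+1}-\epsilon_{T+1}|\le\delta_T$, and hence (3). If the $T+1$ estimation errors share a common second moment, then (3) already follows from Assumption 2.

(2) The proof of Theorem 1 uses mixing only to bound the covariance of two indicators $\mathbf 1\{\epsilon_i>y\}$ and $\mathbf 1\{\epsilon_j>y\}$ with $i,j\le T$. The test error may depend on the training errors in any way, as long as it has the same marginal distribution.

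(3) With absolute residuals and signed errors, it is natural to apply the results to $|\epsilon_t|$. This does not increase the mixing coefficients and replaces $L$ by $2L$. The estimation error at time $t$ is then at most $|\hat f_{-t}(X_t)-f(X_t)|$.

### 3.2. Discussions on Assumptions

The following examples show that the qualifications in Corollary 1 cannot be dropped.

**The test residual must be controlled.** Let $f=0$ and let the errors be i.i.d. uniform on $(0,1)$. Put $X_t=1$ if $t$ is a power of two and $X_t=0$ otherwise, and use the predictor $\hat f(x)=-x$. Then $\hat\epsilon_t=\epsilon_t+X_t$, and both assumptions hold with $\delta_T^2=(1+\log_2T)/T\to0$.

When $T+1$ is a power of two, only residuals with $X_i=1$ can exceed $\hat\epsilon_{T+1}$, so $\hat p_{T+1}\le\delta_T^2$. Along these $T$, eventually $\mathbb P(\hat p_{T+1}\le\alpha)=1$, while the right side of (1) tends to zero. The original proof uses the missing condition implicitly: the last step of its display (7) treats $\hat\epsilon_{T+1}$ and $\epsilon_{T+1}$ as the same point.

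**The bound (1) needs $T\ge2$, and $M$ must count lag zero.** For i.i.d. errors and exact residuals, $\mathbb P(\hat p_{T+1}\le\alpha)=(\lfloor\alpha T\rfloor+1)/(T+1)$, which generally differs from $\alpha$. Yet the right side of (1) is then zero at $T=1$. It could also be made arbitrarily small at any $T$ if $M$ bounded only $\sum_{k\ge1}a_k$. We therefore include lag zero, as does the inequality of Rio on which the original proof relies. A bound $M'$ on the positive lags corresponds to $M=M'+1/4$.

### 3.3. The Optimal Rate

Using also the mixing between the test error and the past improves the exponent.

**Theorem 2** (Square-root rate). *Under Assumptions 1 and 2, for all $T\ge1$ and $\alpha\in(0,1)$,*

$$|\mathbb P(\hat p_{T+1}\le\alpha)-\alpha|\le 9\sqrt{M/T}+(2L+1)\delta_T^{2/3}+\gamma_T.$$

**Proposition 1** (Lower bounds). *Fix $T\ge2$. There are examples satisfying Assumptions 1 and 2, with $L=1$ and $\gamma_T=0$, of each of the following kinds.*

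*(a) For any $M\in[1/2,T]$: the residuals are exact, and $\mathbb P(\hat p_{T+1}=0)\ge\frac18\sqrt{M/T}$.*

*(b) For any $\delta_T\in(0,1]$: the errors are i.i.d., and $\mathbb P(\hat p_{T+1}=0)\ge\frac13\delta_T^{2/3}$.*

Letting $\alpha\downarrow0$ shows that both rates in Theorem 2 are optimal among bounds that hold for every $\alpha$.

## 4. Conclusion

The coverage theorem for `EnbPI` follows from the mean and variance of a single count. Dropping uniform convergence shortens the proof and strengthens the bound. Our lower bounds use small levels $\alpha$, and we have not determined the best rate at a fixed level.

# Appendix

## 5. Additional Derivations

Throughout, $h:=\delta_T^{2/3}$ and $\hat p:=\hat p_{T+1}$. Inclusions of events hold up to null sets.

### 5.1. Proof of the Main Result

*Proof of Theorem 1.* For $x\in\mathbb R$, let $N$ be the number of $i\le T$ with $\epsilon_i>x+2h$. By Assumption 2, at most $hT$ indices $i\le T$ have $|\hat\epsilon_i-\epsilon_i|>h$, since $\delta_T^2=h^3$. So at least $N-hT$ training residuals exceed $x+h$. If $\hat\epsilon_{T+1}\le x+h$, it follows that $T\hat p\ge N-hT$. Hence

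$$\{\hat p\le\alpha\}\subseteq\{\epsilon_{T+1}>x\}\cup\{|\hat\epsilon_{T+1}-\epsilon_{T+1}|>h\}\cup\{N\le(\alpha+h)T\}. \tag{4}$$

Since $N$ is a sum of indicators, the definition of $a_k$ gives

$$\operatorname{Var}N\le\sum_{i,j\le T}a_{|i-j|}\le2MT. \tag{5}$$

Put $s=(4M/T)^{1/3}$ and choose $x$ with $\mathbb P(\epsilon_1>x)=\alpha+(2L+1)h+s$. This is possible by continuity unless that number is at least 1, in which case (6) below is trivial. The Lipschitz condition gives $\mathbb EN\ge(\alpha+h+s)T$. By Chebyshev's inequality, the last event in (4) has probability at most $2MT/(sT)^2=s/2$. Therefore

$$\mathbb P(\hat p\le\alpha)\le\alpha+R,\qquad R:=\tfrac32s+(2L+1)h+\gamma_T, \tag{6}$$

and $R$ is the right side of (2).

For the other direction, negate all errors and residuals. This preserves the assumptions and $\gamma_T$, and the new p-value satisfies $\hat p'\le1-\hat p$. So (6) at level $1-\alpha$ gives

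$$\mathbb P(\hat p>\alpha)\le\mathbb P(\hat p'\le1-\alpha)\le1-\alpha+R.\qquad\square$$

*Proof of Corollary 1.* In (2), use $3\le12(\log T)^{1/3}$ for $T\ge2$ and $(2L+1)h+\gamma_T\le2C_2h$. Under (3), Markov's inequality gives $\gamma_T\le\delta_T^2/h^2=h$ if $h>0$, and $\gamma_T=0$ if $h=0$. $\square$

### 5.2. Proofs for the Optimal Rate

*Proof of Theorem 2.* By the same change of sign, it suffices to bound $\mathbb P(\hat p\le\alpha)$ from above. Put $b=\alpha+(2L+1)h$ and $m=\lceil\sqrt{2MT}\rceil$. For $k\ge1$, choose $x_k$ with

$$\mathbb P(\epsilon_1>x_k)=b+2km/T$$

if this number is below 1, and set $x_k=-\infty$ otherwise. For each of the finitely many $k$ with $x_k$ finite, we have $km<T$, and we define

$$I_k=\{x_{k+1}<\epsilon_{T+1}\le x_k\},\qquad N_k=\#\{i\le T-km:\ \epsilon_i>x_k+2h\},\qquad B_k=\{N_k\le(\alpha+h)T\}.$$

The events $I_k$ partition $\{\epsilon_{T+1}\le x_1\}$, and each has probability at most $2m/T$. On $I_k$, apply (4) with $x=x_k$ and use $N_k\le N$. This gives

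$$\mathbb P(\hat p\le\alpha)\le b+\frac{2m}T+\gamma_T+\sum_k\mathbb P(B_k\cap I_k). \tag{7}$$

The full count at $x_k$ has mean at least $(\alpha+h)T+2km$, so $\mathbb EN_k\ge(\alpha+h)T+km$. As in (5), $\operatorname{Var}N_k\le2MT$, and thus $\mathbb P(B_k)\le2MT/(km)^2$. The event $B_k$ depends only on the errors up to time $T-km$, so

$$\mathbb P(B_k\cap I_k)\le\mathbb P(B_k)\mathbb P(I_k)+a_{km}\le\frac{4M}{k^2m}+a_{km}.$$

Monotonicity of the coefficients gives $m\sum_{k\ge1}a_{km}\le M$. The sum in (7) is therefore at most $(2\pi^2/3+1)M/m\le8M/m$.

Finally, $M\ge1/4$ implies that $c:=m/\sqrt{MT}$ lies in $[\sqrt2,2\sqrt2]$. Hence

$$\frac{2m}T+\frac{8M}m=\Big(2c+\frac8c\Big)\sqrt{\frac MT}\le6\sqrt2\,\sqrt{\frac MT}\le9\sqrt{\frac MT}.\qquad\square$$

*Proof of Proposition 1.* (a) Let $m=\lceil\sqrt{MT}\rceil\le T$ and $q=1/(4T)$. Mark each integer independently with probability $q$. Let $J_t$ be the least $j\in\{1,\dots,m\}$ such that $t-j+1$ is marked, with $J_t=0$ if there is none. Set

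$$\hat\epsilon_t=\epsilon_t=J_t+V_t,$$

where the $V_t$ are i.i.d. uniform on $(0,1)$ and independent of the marks. This process is stationary, its marginal density is at most 1, and $a_k=0$ for $k\ge m$.

For $1\le k<m$, take events $A$ and $B$ as in the definition of $a_k$. Let $B'$ be the event $B$ evaluated after erasing all marks at times up to $n$. Then $B'$ is independent of $A$. At most $m-1$ of the erased sites can affect $B$, so

$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|=\big|\mathbb E[(\mathbf 1_A-\mathbb P(A))(\mathbf 1_B-\mathbf 1_{B'})]\big|\le(m-1)q.$$

Thus $\sum_{k\ge0}a_k\le\frac14+(m-1)^2q\le\frac14+\frac M4\le M$.

Suppose that exactly one of the $T+m$ sites $2-m,\dots,T+1$ is marked, and that it is among the last $m$. Then $J_{T+1}\ge J_i+1$ for all $1\le i\le T$, so $\hat p=0$. This event has probability

$$mq(1-q)^{T+m-1}\ge mq(1-2Tq)=\frac m{8T}\ge\frac18\sqrt{\frac MT}.$$

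(b) Let the errors be i.i.d. uniform on $(0,1)$ and put $u=(\delta_T^2/2)^{1/3}$. Let $A$ be the event that at most $2uT$ training errors exceed $1-u$. By Markov's inequality, $\mathbb P(A)\ge1/2$.

For $i\le T$, set $\hat\epsilon_i=\min(\epsilon_i,1-u)$ on $A$ and $\hat\epsilon_i=\epsilon_i$ otherwise. Set $\hat\epsilon_{T+1}=\epsilon_{T+1}$. The mean-square error is at most $2u\cdot u^2=\delta_T^2$, so Assumption 2 holds. Moreover, $\hat p=0$ on $A\cap\{\epsilon_{T+1}>1-u\}$. By independence, this event has probability at least $u/2\ge\delta_T^{2/3}/3$. $\square$
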